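# A short proof of smoothness for a one-parametric class of second-order cone merit functions

Claude

*Autonomous unpublished manuscript*

**Abstract** Chen and Pan proved that, for $0<\tau<4$, the function $\psi_\tau(x,y)=\frac12\|[(x-y)^2+\tau(x\circ y)]^{1/2}-(x+y)\|^2$ is a continuously differentiable merit function for the second-order cone complementarity problem, and they computed its gradient. We give a short, elementary proof of this theorem, gradient formulas included. Wherever the two spectral values under the square root are distinct, an exact identity writes $\psi_\tau$ as a composition of continuously differentiable maps. Hence no limit has to be evaluated at nonzero boundary points of the cone. The same argument gives the known global Lipschitz continuity of the gradient. We also include a self-contained proof that, under column monotonicity, stationary points solve the complementarity problem.

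**Keywords** Second-order cone · Complementarity · Merit function · Fischer–Burmeister function · Smoothness

## 1 Introduction

Let $F,G:\mathbb R^n\to\mathbb R^n$ be continuously differentiable. The *second-order cone complementarity problem* (SOCCP) asks for $\zeta\in\mathbb R^n$ with

$$F(\zeta)\in\mathcal K,\qquad G(\zeta)\in\mathcal K,\qquad \langle F(\zeta),G(\zeta)\rangle=0,\tag{1}$$

where $\mathcal K$ is a product of cones $\mathcal K^m:=\{(x_1,x_2)\in\mathbb R\times\mathbb R^{m-1}\mid \|x_2\|\le x_1\}$. A *merit function* is a nonnegative function of $(x,y)$ that vanishes exactly when $x,y\in\mathcal K$ and $\langle x,y\rangle=0$. Extending a family that Kanzow and Kleinmichel [6] introduced for the nonnegative orthant, Chen and Pan [1] studied

$$\psi_\tau(x,y):=\tfrac12\|\phi_\tau(x,y)\|^2,\qquad \phi_\tau(x,y):=\big[(x-y)^2+\tau(x\circ y)\big]^{1/2}-(x+y),\tag{2}$$

where $0<\tau<4$ and the operations are those of the Jordan algebra recalled in Section 2. Their main theorem says that $\psi_\tau$ is a smooth merit function with an explicit gradient. It turns (1) into the smooth problem

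$$\min_{\zeta\in\mathbb R^n} f_\tau(\zeta):=\psi_\tau(F(\zeta),G(\zeta)).\tag{3}$$

The Fischer–Burmeister (FB) case $\tau=2$ is due to Chen and Tseng [4], following Tseng's work on semidefinite problems [11]. Lipschitz continuity of the gradient of the FB merit function was proved for matrices in [9], for second-order cones in [3], and for Euclidean Jordan algebras in [7]. For general $\tau$, the Lipschitz property was proved in [2], and Pan and Chen [8] extended both smoothness and the Lipschitz property to symmetric cones.

The difficulty is that the square root $z$ in (2) need not be differentiable when it lies on the boundary of the cone. As far as we know, the existing proofs of smoothness deal with this by estimating the inverse of the multiplication operator $L_z$, or a regularization of it, as it becomes singular. The proof in [1] first establishes differentiability on the boundary by a Taylor expansion. It then proves two technical estimates and computes the limit of the gradient component by component.

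In this paper these steps are replaced by one identity (Lemma 3.1). The square roots of the two spectral values in (2) are Euclidean norms of vectors that depend smoothly on $(x,y)$ as long as those values are distinct. Each norm enters $\psi_\tau$ either squared or multiplied by a linear function of the same vector. So $\psi_\tau$ is smooth for the same reason as the map $p\mapsto\|p\|p$. This yields the whole theorem of [1], for every $\tau\in(0,4)$ (Propositions 3.1–3.3), and also the Lipschitz property (Corollary 3.1). Section 4 proves the stationary point result of [1] under the same column monotonicity assumption as there. We use only calculus and the spectral factorization.

The identity has antecedents. Splitting $\psi_\tau$ along the two spectral values appears in [4] and [1, Eq. (26)], and [1, Lemma 3.2] is an inequality that the first half of our Lemma 3.1 sharpens to an equality. Treating the square roots as norms is akin to the use of singular values by Sun and Sun [10]. The homogeneity argument in Lemma 2.1 is standard.

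Throughout, *smooth* means continuously differentiable, $\nabla F$ is the transposed Jacobian, and

$$0<\tau<4,\qquad \kappa:=\frac{\tau-2}{2}\in(-1,1).$$

As in [1], we take $\mathcal K=\mathcal K^n$ with $n>1$. For a product of cones, $\psi_\tau$ is a sum over the factors and the proofs apply factor by factor. A factor $\mathcal K^1=\mathbb R_+$ is covered by identifying $t\in\mathbb R$ with $(t,0)\in\mathbb R^2$.

## 2 Preliminaries

The *Jordan product* on $\mathbb R\times\mathbb R^{n-1}$ is

$$x\circ y:=(\langle x,y\rangle,\ x_1y_2+y_1x_2).$$

We write $x^2=x\circ x$, and $L_x$ for the symmetric matrix with $L_xy=x\circ y$. Choose a unit vector $\bar x\in\mathbb R^{n-1}$ with $x_2=\|x_2\|\bar x$. The *spectral factorization* of $x$ is

$$x=\lambda_+(x)u_x^++\lambda_-(x)u_x^-,\qquad \lambda_\pm(x):=x_1\pm\|x_2\|,\qquad u_x^\pm:=\tfrac12(1,\pm\bar x).$$

We need the following basic facts; see [5].

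**Property 2.1**

(a) $x^2=\lambda_+(x)^2u_x^++\lambda_-(x)^2u_x^-$. Moreover, $\alpha u_x^++\beta u_x^-\in\mathcal K^n$ if and only if $\alpha,\beta\ge0$.

(b) Each $w\in\mathcal K^n$ has exactly one square root in $\mathcal K^n$, namely $w^{1/2}=\sqrt{\lambda_+(w)}\,u_w^++\sqrt{\lambda_-(w)}\,u_w^-$.

(c) If $w\in\operatorname{int}(\mathcal K^n)$ and $z=w^{1/2}$, then $L_z$ is positive definite. On $\operatorname{int}(\mathcal K^n)$, $z$ is a $C^\infty$ function of $w$, since (b) gives $2z_1^2=w_1+\sqrt{w_1^2-\|w_2\|^2}$ and $z_2=w_2/(2z_1)$.

For $a,b\in\mathbb R^m$, with any $m\ge1$, put

$$N(a,b):=\big(\|a\|^2+\|b\|^2+2\kappa\langle a,b\rangle\big)^{1/2}.$$

Since $|\kappa|<1$, this is a Euclidean norm on $\mathbb R^m\times\mathbb R^m$. The corresponding inner product of $(a,b)$ and $(a',b')$ is

$$\langle a+\kappa b,a'\rangle+\langle b+\kappa a,b'\rangle.\tag{4}$$

**Lemma 2.1** *Let $h:\mathbb R^k\to\mathbb R^l$ be smooth on $\mathbb R^k\setminus\{0\}$, with $h(tp)=t^2h(p)$ for all $p$ and all $t\ge0$. Then $h$ is smooth on $\mathbb R^k$ and $\nabla h(0)=0$.*

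*Proof* The maps $h$ and $\nabla h$ are bounded on the unit sphere and positively homogeneous of degrees 2 and 1. Thus $\|h(p)\|=O(\|p\|^2)$, so $\nabla h(0)$ exists and equals $0$. Also $\|\nabla h(p)\|=O(\|p\|)$, so $\nabla h$ is continuous at $0$. □

## 3 Smoothness of $\psi_\tau$

Given $x,y\in\mathbb R^n$, let

$$w:=(x-y)^2+\tau(x\circ y)=x^2+y^2+2\kappa(x\circ y),\qquad z:=w^{1/2},\qquad \phi:=\phi_\tau(x,y)=z-x-y.$$

The square root exists because $w=\frac\tau4(x+y)^2+(1-\frac\tau4)(x-y)^2\in\mathcal K^n$. Note that $w_1=N(x,y)^2$ is positive unless $(x,y)=(0,0)$.

We begin with the merit property, whose proof is standard (compare [5, Proposition 2.1]).

**Proposition 3.1** *We have $\psi_\tau(x,y)=0$ if and only if $x,y\in\mathcal K^n$ and $\langle x,y\rangle=0$.*

*Proof* Since $(x+y)^2-w=(4-\tau)(x\circ y)$, Property 2.1(b) shows that $\phi=0$ if and only if $x+y\in\mathcal K^n$ and $x\circ y=0$.

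Suppose these two conditions hold, and let $v=x-y$. Then $\langle x,y\rangle=0$ and $(x+y)^2=v^2$, so $x+y=|\lambda_+(v)|u_v^++|\lambda_-(v)|u_v^-$. Adding and subtracting $v$ gives $2x,2y\in\mathcal K^n$.

Conversely, let $x,y\in\mathcal K^n$ be orthogonal. Then $x+y\in\mathcal K^n$, and $x\circ y=0$ because $\|x_1y_2+y_1x_2\|^2\le2x_1y_1\langle x,y\rangle=0$. □

The next lemma is the key step. Choose a unit vector $\bar w$ with $w_2=\|w_2\|\bar w$, and set

$$a_\pm:=x_2\pm x_1\bar w,\qquad b_\pm:=y_2\pm y_1\bar w.$$

For $a,b,\omega\in\mathbb R^{n-1}$, define

$$R(a,b,\omega):=N(a,b)\,\omega-a-b.$$

**Lemma 3.1** *For all $x,y\in\mathbb R^n$,*

$$\sqrt{\lambda_\pm(w)}=N(a_\pm,b_\pm),\tag{5}$$

$$\psi_\tau(x,y)=\tfrac14\|R(a_+,b_+,\bar w)\|^2+\tfrac14\|R(a_-,b_-,-\bar w)\|^2.\tag{6}$$

*Proof* For any unit vector $\omega$, the definition of the Jordan product gives

$$\langle x_2+x_1\omega,\ y_2+y_1\omega\rangle=\langle x\circ y,(1,\omega)\rangle.$$

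Apply this with $\omega=\pm\bar w$ to the pairs $(x,x)$, $(y,y)$ and $(x,y)$. We get $N(a_\pm,b_\pm)^2=\langle w,(1,\pm\bar w)\rangle=\lambda_\pm(w)$, which is (5).

By Property 2.1(b), $z_2\pm z_1\bar w=\pm\sqrt{\lambda_\pm(w)}\,\bar w$. Writing $\phi=(\phi_1,\phi_2)$, we therefore have

$$\phi_2\pm\phi_1\bar w=R(a_\pm,b_\pm,\pm\bar w).$$

By the parallelogram law, the squared norms of these two vectors add up to $2\|\phi\|^2=4\psi_\tau(x,y)$. □

**Proposition 3.2** *The function $\psi_\tau$ is continuously differentiable on $\mathbb R^n\times\mathbb R^n$, and $\nabla\psi_\tau(0,0)=0$.*

*Proof* By Lemma 2.1, the map $(a,b)\mapsto N(a,b)(a+b)$ is smooth everywhere. Since $N^2$ is a polynomial,

$$\|R(a,b,\omega)\|^2=N(a,b)^2\|\omega\|^2-2\big\langle N(a,b)(a+b),\,\omega\big\rangle+\|a+b\|^2\tag{7}$$

is smooth everywhere too.

On the open set where $w_2\ne0$, the vectors $\bar w=w_2/\|w_2\|$, $a_\pm$ and $b_\pm$ are $C^\infty$ functions of $(x,y)$, so $\psi_\tau$ is smooth by (6). On the open set where $w\in\operatorname{int}(\mathcal K^n)$, it is smooth by Property 2.1(c). These two sets cover every $(x,y)\ne(0,0)$, because $w_1>0$ at such points. Finally, $\psi_\tau$ is positively homogeneous of degree 2, so Lemma 2.1 handles the origin. □

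The gradient now follows from the chain rule.

**Proposition 3.3** *If $w\in\operatorname{int}(\mathcal K^n)$, then*

$$\nabla_x\psi_\tau(x,y)=\big[L_{x+\kappa y}L_z^{-1}-I\big]\phi,\qquad \nabla_y\psi_\tau(x,y)=\big[L_{y+\kappa x}L_z^{-1}-I\big]\phi.\tag{8}$$

*If $w\notin\operatorname{int}(\mathcal K^n)$ and $(x,y)\ne(0,0)$, then $r:=N(x_1,y_1)=\sqrt{x_1^2+y_1^2+(\tau-2)x_1y_1}$ is positive, and*

$$\nabla_x\psi_\tau(x,y)=\Big[\frac{x_1+\kappa y_1}{r}-1\Big]\phi,\qquad \nabla_y\psi_\tau(x,y)=\Big[\frac{y_1+\kappa x_1}{r}-1\Big]\phi.\tag{9}$$

*Proof* We write $d$ for the differential with respect to $(x,y)$.

Case (1): $w\in\operatorname{int}(\mathcal K^n)$. Differentiating $z^2=w$ gives $L_z\,dz=L_{x+\kappa y}\,dx+L_{y+\kappa x}\,dy$. Substituting into $d\psi_\tau=\langle\phi,dz-dx-dy\rangle$ yields (8).

Case (2): $w\notin\operatorname{int}(\mathcal K^n)$ and $(x,y)\neq(0,0)$. Here $\|w_2\|=w_1>0$, and (5) forces $a_-=b_-=0$. Thus $x_2=x_1\bar w$ and $y_2=y_1\bar w$, so $r>0$. Also $(a_+,b_+)=(2x_1\bar w,2y_1\bar w)$ and $N(a_+,b_+)=2r$. With $c:=(1,\bar w)$ and $\rho:=r-x_1-y_1$, we have at this point

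$$x=x_1c,\qquad y=y_1c,\qquad z=rc,\qquad \phi=\rho c,\qquad R(a_+,b_+,\bar w)=2\rho\bar w.\tag{10}$$

The second term of (6) is smooth and nonnegative near the point and vanishes at it, so its differential is zero. In the first term $(a_+,b_+)\ne(0,0)$, so $N$ is differentiable there, and by (4),

$$d\big[N(a_+,b_+)\big]=\frac{x_1+\kappa y_1}{r}\langle\bar w,da_+\rangle+\frac{y_1+\kappa x_1}{r}\langle\bar w,db_+\rangle.$$

Since $\|\bar w\|\equiv1$, we have $\langle\bar w,d\bar w\rangle=0$. Hence $\langle\bar w,da_+\rangle=\langle c,dx\rangle$ and $\langle\bar w,db_+\rangle=\langle c,dy\rangle$, and

$$d\psi_\tau=\rho\,\big\langle\bar w,\,d[R(a_+,b_+,\bar w)]\big\rangle=\Big[\frac{x_1+\kappa y_1}{r}-1\Big]\langle\rho c,dx\rangle+\Big[\frac{y_1+\kappa x_1}{r}-1\Big]\langle\rho c,dy\rangle.$$

As $\rho c=\phi$, this is (9). □

This completes the proof of the main theorem of [1]. The same argument gives the Lipschitz property proved in [2, 8], although we do not track how the constant depends on $\tau$.

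**Corollary 3.1** *For each fixed $\tau\in(0,4)$, the gradient $\nabla\psi_\tau$ is globally Lipschitz continuous.*

*Proof* In Lemma 2.1, suppose also that $\nabla h$ is locally Lipschitz away from $0$. On the compact unit sphere, $\nabla h$ then has a bound $M$ and a Lipschitz constant $C$. For nonzero $p,q$, homogeneity gives

$$\|\nabla h(p)-\nabla h(q)\|\le M\,\big|\|p\|-\|q\|\big|+C\|q\|\,\Big\|\frac p{\|p\|}-\frac q{\|q\|}\Big\|\le(M+2C)\|p-q\|.$$

By continuity, $\nabla h$ is globally Lipschitz.

Apply this first to $h(a,b)=N(a,b)(a+b)$. It follows that (7) has a locally Lipschitz gradient. The proof of Proposition 3.2 then shows that $\nabla\psi_\tau$ is locally Lipschitz away from the origin. Now apply it to $h=\psi_\tau$. □

## 4 Stationary points of the unconstrained problem

This section follows the strategy of [1, Section 4] and [4]. Those papers obtain the following inequality from [5, Proposition 3.4]. We prove it directly, using (5).

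**Lemma 4.1** *For all $x,y,p\in\mathbb R^n$, we have $N(x\circ p,\,y\circ p)\le\|z\circ p\|$.*

*Proof* We may assume $(x,y)\ne(0,0)$, so that $z_1>0$. Let $P$ be the orthogonal projection of $\mathbb R^{n-1}$ onto $p_2^\perp$. Expanding the products gives

$$\langle x\circ p,y\circ p\rangle-\langle x\circ y,p^2\rangle=\langle x_2,p_2\rangle\langle y_2,p_2\rangle-\|p_2\|^2\langle x_2,y_2\rangle=-\|p_2\|^2\langle Px_2,Py_2\rangle.$$

Apply this to the pairs $(z,z)$, $(x,x)$, $(y,y)$ and $(x,y)$. Since $z^2=w$,

$$\|z\circ p\|^2-N(x\circ p,y\circ p)^2=\|p_2\|^2\big(N(Px_2,Py_2)^2-\|Pz_2\|^2\big).$$

It remains to show that $q:=Pz_2$ satisfies $\|q\|\le N(Px_2,Py_2)$.

The second component of $z^2=w$ reads $z_1z_2=(x_1+\kappa y_1)x_2+(y_1+\kappa x_1)y_2$. The Cauchy–Schwarz inequality for (4) therefore gives

$$z_1\|q\|^2=\langle(x_1+\kappa y_1)q,Px_2\rangle+\langle(y_1+\kappa x_1)q,Py_2\rangle\le N(x_1,y_1)\,\|q\|\,N(Px_2,Py_2).$$

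By the triangle inequality and (5),

$$2N(x_1,y_1)=N(a_+-a_-,\,b_+-b_-)\le\sqrt{\lambda_+(w)}+\sqrt{\lambda_-(w)}=2z_1.$$

The last two inequalities give the required bound on $\|q\|$. □

**Lemma 4.2** *For all $x,y\in\mathbb R^n$,*

$$\langle x,\nabla_x\psi_\tau(x,y)\rangle+\langle y,\nabla_y\psi_\tau(x,y)\rangle=\|\phi\|^2,\qquad \langle\nabla_x\psi_\tau(x,y),\nabla_y\psi_\tau(x,y)\rangle\ge0.$$

*The inequality is an equality if and only if $\phi=0$.*

*Proof* The first relation is Euler's identity for a positively homogeneous function of degree 2.

For the second, let $p=0$ at the origin, $p=L_z^{-1}\phi$ in the case of (8), and $p=\phi/(2r)$ in the case of (9). Put $X=x\circ p$ and $Y=y\circ p$. In all three cases,

$$z\circ p=\phi,\qquad\nabla_x\psi_\tau=X+\kappa Y-\phi,\qquad\nabla_y\psi_\tau=Y+\kappa X-\phi.$$

In the last case this follows from (10) and $c^2=2c$. Expanding, and then using Lemma 4.1 and $\phi-X-Y=\phi\circ p$, we obtain

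$$\langle\nabla_x\psi_\tau,\nabla_y\psi_\tau\rangle=\frac{1+\kappa}{2}\|\phi-X-Y\|^2+\frac{1-\kappa}{2}\big(\|\phi\|^2-N(X,Y)^2\big)\ge\frac\tau4\|\phi\circ p\|^2.$$

If the left-hand side vanishes, then $\phi\circ p=0$, so $\|\phi\|^2=\langle z\circ p,\phi\rangle=\langle z,\phi\circ p\rangle=0$. Conversely, if $\phi=0$, then $(x,y)$ minimizes $\psi_\tau$ and both partial gradients vanish. □

The matrices $\nabla F(\zeta)$ and $-\nabla G(\zeta)$ are called *column monotone* if

$$\nabla F(\zeta)u=\nabla G(\zeta)v\ \Longrightarrow\ \langle u,v\rangle\ge0\qquad\text{for all }u,v\in\mathbb R^n.\tag{11}$$

**Proposition 4.1** *Suppose (11) holds at $\zeta$. If $\nabla f_\tau(\zeta)=0$, then $f_\tau(\zeta)=0$, so $\zeta$ solves (1). If $\nabla f_\tau(\zeta)\ne0$ and $\nabla G(\zeta)$ is invertible, then*

$$d(\zeta):=-\big(\nabla G(\zeta)^{-1}\big)^{\mathrm T}\nabla_x\psi_\tau(F(\zeta),G(\zeta))$$

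*satisfies $\langle d(\zeta),\nabla f_\tau(\zeta)\rangle<0$.*

*Proof* Let $g_x$ and $g_y$ be the partial gradients of $\psi_\tau$ at $(F(\zeta),G(\zeta))$, so that

$$\nabla f_\tau(\zeta)=\nabla F(\zeta)g_x+\nabla G(\zeta)g_y.$$

If this vector is zero, then (11) with $(u,v)=(g_x,-g_y)$ gives $\langle g_x,g_y\rangle\le0$. Lemma 4.2 then yields $f_\tau(\zeta)=0$.

If it is nonzero, then $\zeta$ does not minimize the nonnegative function $f_\tau$. Hence $f_\tau(\zeta)>0$, and $\langle g_x,g_y\rangle>0$ by Lemma 4.2. For $v=\nabla G(\zeta)^{-1}\nabla F(\zeta)g_x$, condition (11) gives $\langle g_x,v\rangle\ge0$. Therefore

$$\langle d(\zeta),\nabla f_\tau(\zeta)\rangle=-\langle g_x,v\rangle-\langle g_x,g_y\rangle<0.\qquad\square$$

## 5 Conclusions

For every $\tau\in(0,4)$, identity (6) reduces the smoothness of $\psi_\tau$ to the chain rule and two applications of a homogeneity lemma. It also gives the gradient on the boundary and the Lipschitz continuity of the gradient, without any bound on $L_z^{-1}$. The results themselves are due to Chen and Pan [1, 2], and our contribution is the shorter proof. The identity relies on there being only two spectral values, and we make no claim about the general symmetric cones treated in [7, 8].
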